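\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\restate}[2]{\par\medskip\noindent\textbf{#1.} \textit{#2}\par}

\title{Distances between mean embeddings:\\ one-sided witnesses give a short proof of metrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does the $L^p(\Gamma)$ distance between kernel mean embeddings metrize weak convergence? The main theorem of Scetbon and Varoquaux (2019) asserts that it does for every bounded, continuous, characteristic kernel on $\R^d$ and every absolutely continuous probability measure $\Gamma$. In this generality the statement is false, as two elementary examples show. We give a one-paragraph proof of its conclusion under a condition which we show to be necessary, so the proof covers every case in which the theorem is true. It uses only Helly's selection theorem, Fubini's theorem and dominated convergence. The idea is to test against functions that are nonpositive outside a ball. For the usual kernels these functions are explicit. In particular, the theorem holds as printed for Gaussian kernels.
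\end{abstract}

We study distances that compare two probability measures through the values of their kernel mean embeddings at random locations. They underlie fast two-sample tests \cite{ME,SV}, which are an alternative to tests based on the Maximum Mean Discrepancy (MMD) \cite{MMD}. Scetbon and Varoquaux justify them by their Theorem~2.1 \cite{SV}, according to which these $L^p$ distances metrize weak convergence. Their argument diagonalizes an integral operator in order to reach a statement on the MMD \cite{SS}. That statement has since been refuted \cite{SBSM}.

We begin with what is known. We then give a direct proof of metrization, under a necessary and sufficient condition (Theorem~\ref{thm:main}). Next we check this condition for standard kernels, compare with the MMD, and treat the frequency domain. Last, we show that \emph{the theorem of \cite{SV} is false as printed}. We therefore do not prove the printed statement. We prove its whole conclusion, for all $1\le p<\infty$, for exactly those kernels and sampling measures for which it holds.

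\section{Prior art: mean embeddings and weak convergence}
\label{sec:prior}

Throughout, $k$ is a real, positive definite, continuous kernel on $\R^d$ with $K:=\sup|k|<\infty$, $\Gamma$ is a Borel probability measure on $\R^d$, and $1\le p<\infty$. Signed measures are finite and Borel. We write $\sigma(f):=\int f\,d\sigma$, so that $\sigma(1)$ is the total mass of $\sigma$. The embedding of $\sigma$, and the distance between probability measures $P$ and $Q$, are
\begin{equation}
\mu_\sigma(t):=\int k(x,t)\,d\sigma(x),
\qquad
d_p(P,Q):=\left(\int|\mu_P-\mu_Q|^p\,d\Gamma\right)^{1/p}.
\end{equation}
The function $\mu_\sigma$ lies in the reproducing kernel Hilbert space $H_k$, whose elements $f$ are continuous and satisfy $\|f\|_\infty\le\sqrt K\|f\|_{H_k}$. The MMD is $\MMD[P,Q]:=\|\mu_P-\mu_Q\|_{H_k}$.

The kernel is \emph{characteristic} if $\mu_P\ne\mu_Q$ whenever $P\neq Q$. It is \emph{integrally strictly positive definite} (i.s.p.d.) if $\mu_\sigma\ne0$ for all signed $\sigma\ne0$. Gaussian and Laplace kernels are i.s.p.d., because their Fourier transforms have no zeros. We say that $k$ \emph{decays} if $k(x,t)\to0$ as $|x|\to\infty$ for each $t$.

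For characteristic $k$ and absolutely continuous $\Gamma$, Theorem~2.1 of \cite{SV} claims the following on the set of Borel probability measures:
\begin{equation}
d_p\text{ is a metric, and }\alpha_n\to\alpha\text{ weakly if and only if }d_p(\alpha_n,\alpha)\to0.
\tag{M}\label{M}
\end{equation}
The proof in \cite{SV} writes $d_1$ as an integral probability metric and uses a Mercer expansion to get weak convergence of $\mu_{\alpha_n}$ in $H_k$. It then passes to the MMD, and concludes with the claim of \cite{SS} that the MMD of a bounded, continuous, characteristic kernel metrizes weak convergence.

Simon-Gabriel, Barp, Sch\"olkopf and Mackey \cite{SBSM} disproved this claim. They showed that the MMD of a decaying kernel metrizes weak convergence exactly when $k$ is i.s.p.d. Sufficiency is due to Sriperumbudur \cite{Sri}, and \cite{Lin} is a recent exposition. The shortest valid route to \eqref{M} that we could assemble from these works is limited to decaying kernels. It goes from $d_p$ to weak convergence in $H_k$, uses the density of $H_k$ in $C_0(\R^d)$, which rests on the Hahn--Banach and Riesz theorems, and ends with an approximation argument. Without decay, \cite{SBSM,BSGM} give sufficient conditions for the MMD. We have not found an exact criterion in the literature.

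\section{An exact condition for metrizing weak convergence}
\label{sec:main}

Recall that $\alpha_n\to\nu$ \emph{vaguely} if $\alpha_n(f)\to\nu(f)$ for all continuous $f$ with compact support. We use two textbook facts on probability measures on $\R^d$ \cite[Ch.~5]{Kal}. Every sequence has a subsequence converging vaguely to a positive measure of mass at most $1$ (Helly). If the vague limit has mass $1$, the convergence is weak.

Given $d_p(\alpha_n,\alpha)\to0$, the task is thus to identify a vague limit $\nu$ with $\alpha$, as in the classical continuity theorem for Laplace transforms \cite[XIII.1]{Fel}. The obstacle is that mass escaping to infinity may contribute to the integral of a test function. We do not need the size of this contribution, only its sign.

For a bounded Borel function $g$, let $Tg(x):=\int k(x,t)g(t)\,d\Gamma(t)$, as in \cite{SV}. This function is bounded, and continuous by dominated convergence. Fubini's theorem gives
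\begin{equation}
\label{eq:fubini}
\sigma(Tg)=\Gamma(g\,\mu_\sigma)\qquad\text{for every signed measure }\sigma .
\end{equation}

\begin{defn}[One-sided witness]
A \emph{witness} is a function $h=a+Tg$, with $a\in\R$ and $g$ bounded and Borel, such that $h\le0$ outside some ball.
\end{defn}

Witnesses settle the question for all $p$ at once (proof in supp.\ mat.\ \ref{app:main}):

\begin{thm}
\label{thm:main}
Property \eqref{M} holds if and only if
\begin{equation}
\text{every signed measure }\sigma\ne0\text{ has a witness }h\text{ with }\sigma(h)>0.
\tag{W}\label{W}
\end{equation}
\end{thm}

The mechanism is that every witness satisfies $\alpha(h)=\lim\alpha_n(h)\le\nu(h)$, so \eqref{W} forces $\alpha-\nu=0$. No Hilbert space, spectral decomposition, density theorem or result on the MMD is involved.

One-sided test functions have a long history in Korovkin theory \cite{Bau}. For kernels, the closest idea is the sufficient condition for tightness of Barp et al.\ \cite{BSGM}, in which elements of $H_k$ bound indicator functions. Our proof that \eqref{W} is necessary adapts a construction of \cite{SBSM}, which adds distant mass to the negative part of a signed measure.

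\section{Checking the condition}

\subsection{Standard kernels have explicit witnesses}

We say that $\Gamma$ \emph{determines} $H_k$ if no nonzero $f\in H_k$ vanishes $\Gamma$-almost everywhere. By continuity, this holds when $\Gamma$ has full support. It also holds for every absolutely continuous $\Gamma$ when $k$ is jointly real analytic, an observation that goes back to \cite{ME} (supp.\ mat.\ \ref{app:analytic}). For a decaying kernel, the witness for $\sigma$ is then $T\mu_\sigma-\varepsilon$ (proof in supp.\ mat.\ \ref{app:standard}):

\begin{prop}
\label{prop:standard}
Let $k$ be characteristic and let $\Gamma$ determine $H_k$.
\begin{enumerate}
\item[(i)] If $k$ decays, then \eqref{M} holds if and only if $k$ is i.s.p.d.
\item[(ii)] If $k$ decays and is translation-invariant, then \eqref{M} holds.
\item[(iii)] In all cases $d_p$ is a metric, and $\alpha_n\to\alpha$ weakly if and only if $(\alpha_n)$ is tight and $d_p(\alpha_n,\alpha)\to0$.
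\end{enumerate}
\end{prop}

Hence \eqref{M} holds for Gaussian kernels and every absolutely continuous $\Gamma$. These are the kernels used in the experiments of \cite{SV}. For Laplace and Mat\'ern kernels, it holds whenever $\Gamma$ has full support. Part (iii) is the analogue of a known fact on the MMD \cite{WD,BSGM}.

\subsection{The same kernels work for the MMD}

The argument of \cite{SV} aims to transfer metrization from the MMD to $d_p$. This transfer is valid, although $d_p\to0$ does not in general imply $\MMD\to0$ (proof in supp.\ mat.\ \ref{app:mmd}):

\begin{prop}
\label{prop:mmd}
If $\Gamma$ determines $H_k$, then \eqref{M} holds if and only if the MMD metrizes weak convergence.
\end{prop}

Taking $\Gamma$ Gaussian, we see that \eqref{W} also characterizes the bounded continuous kernels on $\R^d$, decaying or not, whose MMD metrizes weak convergence. Moreover, adding kernels increases the MMD. So \eqref{M} holds, when $\Gamma$ has full support, for the sum of a Gaussian kernel and any bounded continuous positive definite kernel.

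\subsection{The frequency domain}

The smooth characteristic functions of \cite{ME,SV} have the form $\Phi_P(t)=\int f(x)e^{it\cdot x}\,dP(x)$, where $f$ is continuous, strictly positive and vanishes at infinity. For these, \cite{SV} consider only measures with integrable characteristic functions, and only the implication from weak convergence to convergence in distance. Selection gives both implications for all probability measures (proof in supp.\ mat.\ \ref{app:scf}):

\begin{prop}
\label{prop:scf}
Let $\Gamma$ have full support, or let $\Gamma$ be absolutely continuous and $f$ Gaussian. Then $\|\Phi_P-\Phi_Q\|_{L^p(\Gamma)}$ is a metric that metrizes weak convergence.
\end{prop}

\section{Counterexamples to the printed statement}
\label{sec:counter}

Both examples satisfy all the hypotheses of \cite[Theorem~2.1]{SV}.

\medskip\noindent
\textbf{Example 1, small support:}
On $\R$, take $k(x,y)=e^{-|x-y|}$ and $\Gamma$ uniform on $[-1,0]$. If $P$ is carried by $[0,\infty)$, then $\mu_P(t)=e^t\int e^{-x}\,dP(x)$ for $t\le0$. The integral is $1/2$ both for $\delta_{\log2}$ and for the standard exponential law. These two measures are at distance $0$, so $d_p$ is not a metric.

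\medskip\noindent
\textbf{Example 2, escaping mass:}
Following \cite{SBSM}, we weight a kernel by a function with a single zero:
\[
k(x,y)=w(x)\,w(y)\,e^{-|x-y|^2},\qquad w(x)=\frac{|x|^2}{1+|x|^2}.
\]
This kernel is positive definite, bounded and jointly analytic. It is also characteristic. Indeed, if $\mu_P=\mu_Q$, the Gaussian convolution of the measure $w\cdot(P-Q)$ vanishes off the origin, hence everywhere, so $w\cdot(P-Q)=0$. Thus $P$ and $Q$ agree off the origin, and they have the same mass.

Now $\mu_{\delta_0}=0$, and $\mu_{\delta_x}\to0$ pointwise and boundedly as $|x|\to\infty$. Therefore $d_p(\delta_x,\delta_0)\to0$, whereas $\delta_x$ does not tend weakly to $\delta_0$. For this kernel \eqref{M} fails for \emph{every} $\Gamma$ and every $p$.

\medskip\noindent
\textbf{Discussion:}
Besides the appeal to \cite{SS}, the examples locate two gaps in the proof of \cite{SV}. A ball can have $\Gamma$-measure zero. Also, weak convergence in $H_k$ does not give convergence of the MMD: in Example~2, $\MMD[\delta_x,\delta_0]=w(x)\to1$.

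The power comparison in \cite[Proposition~3.1]{SV} does not need \eqref{M}. Let $k$ be characteristic and jointly analytic, $\Gamma$ absolutely continuous, and $P\ne Q$. Then $\mu_P-\mu_Q$ is almost surely nonzero at a location drawn from $\Gamma$ (supp.\ mat.\ \ref{app:analytic}). Their $\ell_1$ statistic is at least $\sqrt n$ times the absolute empirical difference at this location, so it tends to infinity by the law of large numbers. The $\ell_1$ test thus rejects with probability tending to $1$, which implies that proposition.

\section{Conclusion}

A characteristic kernel and an absolutely continuous sampling measure do not suffice for the $L^p$ distance between mean embeddings to metrize weak convergence. The exact requirement is that one-sided witnesses detect every nonzero signed measure (Theorem~\ref{thm:main}). Under it, metrization follows from one application of Helly's theorem. For standard kernels the witnesses can be written down (Proposition~\ref{prop:standard}).

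\begin{thebibliography}{99}

\bibitem{BSGM}
A.~Barp, C.-J. Simon-Gabriel, M.~Girolami, and L.~Mackey.
Targeted separation and convergence with kernel discrepancies.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2209.12835.

\bibitem{Bau}
H.~Bauer.
Theorems of Korovkin type for adapted spaces.
\emph{Annales de l'Institut Fourier}, 23(4):245--260, 1973.

\bibitem{ME}
K.~Chwialkowski, A.~Ramdas, D.~Sejdinovic, and A.~Gretton.
Fast two-sample testing with analytic representations of probability measures.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Fel}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem{MMD}
A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem{Kal}
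O.~Kallenberg.
\emph{Foundations of Modern Probability}.
Springer, second edition, 2002.

\bibitem{Lin}
Z.~Lin.
Mathematical foundations of statistical distances and divergences.
arXiv:2612.09398, 2026.

\bibitem{Mit}
B.~Mityagin.
The zero set of a real analytic function.
\emph{Mathematical Notes}, 107:529--530, 2020.

\bibitem{SV}
M.~Scetbon and G.~Varoquaux.
Comparing distributions: $\ell_1$ geometry improves kernel two-sample testing.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1909.09264.

\bibitem{SBSM}
C.-J. Simon-Gabriel, A.~Barp, B.~Sch\"olkopf, and L.~Mackey.
Metrizing weak convergence with maximum mean discrepancies.
\emph{Journal of Machine Learning Research}, 24(184):1--20, 2023.

\bibitem{SS}
C.-J. Simon-Gabriel and B.~Sch\"olkopf.
Kernel distribution embeddings: Universal kernels, characteristic kernels and kernel metrics on distributions.
\emph{Journal of Machine Learning Research}, 19:1--29, 2018.

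\bibitem{Sri}
B.~Sriperumbudur.
On the optimal estimation of probability measures in weak and strong topologies.
\emph{Bernoulli}, 22(3):1839--1893, 2016.

\bibitem{SFL}
B.~Sriperumbudur, K.~Fukumizu, and G.~Lanckriet.
Universality, characteristic kernels and RKHS embedding of measures.
\emph{Journal of Machine Learning Research}, 12:2389--2410, 2011.

\bibitem{SC}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}.
Springer, 2008.

\bibitem{WD}
G.~Wynne and A.~Duncan.
A kernel two-sample test for functional data.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2008.11095.

\end{thebibliography}

\clearpage
\appendix
\part*{Supplementary materials}

\section{An exact condition for metrizing weak convergence}
\label{app:main}

\restate{Theorem \ref{thm:main}}{The function $d_p$ is a metric that metrizes weak convergence if and only if every signed measure $\sigma\ne0$ has a witness $h$ with $\sigma(h)>0$.}

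\subsection{Proof of metrization}
\label{app:suff}

\begin{proof}[Proof that \eqref{W} implies \eqref{M}]
If $\alpha_n\to\alpha$ weakly, then $\mu_{\alpha_n}\to\mu_\alpha$ pointwise and boundedly, so $d_p(\alpha_n,\alpha)\to0$.

Conversely, let $d_p(\alpha_n,\alpha)\to0$. From any subsequence, extract a further one with a vague limit $\nu$. Let $h=a+Tg$ be a witness. By \eqref{eq:fubini}, $|\alpha_n(h)-\alpha(h)|\le\|g\|_\infty\,d_p(\alpha_n,\alpha)\to0$. Put $\chi_R(x):=\min\{1,(R-|x|)_+\}$. As $h\le0$ outside a ball, we have $h\le\chi_Rh$ for large $R$. Along the subsequence, therefore,
\[
\alpha(h)=\lim_n\alpha_n(h)\le\lim_n\alpha_n(\chi_Rh)=\nu(\chi_Rh)\xrightarrow[R\to\infty]{}\nu(h).
\]
So $(\alpha-\nu)(h)\le0$ for every witness, and \eqref{W} gives $\nu=\alpha$. Every subsequence thus has a further one converging to $\alpha$ vaguely, hence weakly. This proves that $\alpha_n\to\alpha$ weakly.

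Taking a constant sequence shows that $d_p(P,Q)=0$ implies $P=Q$. The other metric axioms come from the $L^p$ norm.
\end{proof}

\subsection{The condition cannot be weakened}

\begin{proof}[Proof that \eqref{M} implies \eqref{W}]
Suppose that $\sigma\ne0$ satisfies $\sigma(h)\le0$ for every witness. The witness $h=-1$ gives $c:=\sigma(1)\ge0$. In the Jordan decomposition $\sigma=\sigma^+-\sigma^-$ we then have $\sigma^+\ne0$, and we rescale so that $\sigma^+(1)=1$.

For each $n\geq1$, the function $\mu_\sigma$ lies in the $L^1(\Gamma)$-closure of the convex set
\[
\bigl\{c\,\mu_Q:\ Q\text{ a probability measure carried by }\{|x|>n\}\bigr\}.
\]
Otherwise, the Hahn--Banach theorem would give a bounded Borel $g$ that strictly separates $\mu_\sigma$ from this set. Using \eqref{eq:fubini} and $Q=\delta_x$, we would get $\sigma(Tg)>cs$ with $s:=\sup_{|x|>n}Tg(x)$. Then $h=Tg-s$ would be a witness with $\sigma(h)>0$.

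Choose accordingly $Q_n$ carried by $\{|x|>n\}$ with $\|c\,\mu_{Q_n}-\mu_\sigma\|_{L^1(\Gamma)}\le1/n$. The probability measures $\alpha_n:=\sigma^-+c\,Q_n$ satisfy $\alpha_n-\sigma^+=c\,Q_n-\sigma$, so
\[
d_p(\alpha_n,\sigma^+)^p\le(2K)^{p-1}/n\to0.
\]
But $\alpha_n$ converges vaguely to $\sigma^-\ne\sigma^+$. Hence \eqref{M} fails.
\end{proof}

\section{Checking the condition}

\subsection{Proof of Proposition \ref{prop:standard}}
\label{app:standard}

\begin{proof}
(i) Since $k$ decays, every $Tg$ vanishes at infinity by dominated convergence. Let $k$ be i.s.p.d.\ and $\sigma\ne0$. Then $\Gamma(\mu_\sigma^2)>0$, because $\Gamma$ determines $H_k$. For $\varepsilon>0$ the function $h=T\mu_\sigma-\varepsilon$ is a witness, and by \eqref{eq:fubini}
\[
\sigma(h)=\Gamma(\mu_\sigma^2)-\varepsilon\,\sigma(1),
\]
which is positive for small $\varepsilon$. So \eqref{W} holds.

Conversely, let $\mu_\sigma=0$ with $\sigma\ne0$, and choose the sign of $\sigma$ so that $\sigma(1)\ge0$. Every witness $h=a+Tg$ has $a\le0$, so $\sigma(h)=a\,\sigma(1)\le0$ and \eqref{W} fails.

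(ii) It is known that such a kernel is i.s.p.d.\ \cite{SFL}; here is a direct argument. Let $\mu_\sigma=0$. Every translate $\sigma_v$ of $\sigma$ also has embedding $0$. The measure $\sigma-\sigma_v$ has mass $0$, so it is a multiple of a difference of probability measures. As $k$ is characteristic, $\sigma=\sigma_v$. Since $\sigma_v\to0$ vaguely as $|v|\to\infty$, we get $\sigma=0$. Now apply (i).

(iii) If $P\ne Q$, then $\mu_P-\mu_Q$ is a nonzero element of $H_k$, so $d_p(P,Q)>0$. A weakly convergent sequence is tight, and it converges for $d_p$ by the first line of \ref{app:suff}, which does not use \eqref{W}. Conversely, let $(\alpha_n)$ be tight with $d_p(\alpha_n,\alpha)\to0$. Any vague limit $\nu$ of a subsequence has mass $1$. It is therefore a weak limit, hence a limit for the metric $d_p$, and $\nu=\alpha$.
\end{proof}

\subsection{Analytic kernels}
\label{app:analytic}

\restate{Lemma}{If $k$ is real analytic on $\R^d\times\R^d$, every nonzero $f\in H_k$ is nonzero Lebesgue-almost everywhere.}

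\begin{proof}
For a smooth kernel, every $f\in H_k$ is smooth and satisfies
\[
|\partial^mf(t)|\le\|f\|_{H_k}\bigl(\partial_x^m\partial_y^mk(t,t)\bigr)^{1/2}
\]
for each multi-index $m$ \cite[Cor.~4.36]{SC}. On any compact set, analyticity of $k$ gives a constant $C$ with $\partial_x^m\partial_y^mk(t,t)\le C^{2|m|+2}(m!)^2$ for all $m$. Thus $|\partial^mf|\le\|f\|_{H_k}C^{|m|+1}m!$ there, and $f$ is analytic. The zero set of a nonzero real analytic function on $\R^d$ is Lebesgue-null \cite{Mit}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mmd}}
\label{app:mmd}

\begin{proof}
If $\alpha_n\to\alpha$ weakly, then $\alpha_n\otimes\alpha_n$ and $\alpha_n\otimes\alpha$ converge weakly to $\alpha\otimes\alpha$, so
\[
\MMD[\alpha_n,\alpha]^2=\iint k\,d(\alpha_n-\alpha)\,d(\alpha_n-\alpha)\to0.
\]
Since also $d_p\le\sqrt K\,\MMD$, property \eqref{M} implies that the MMD metrizes weak convergence.

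Now assume that the MMD metrizes weak convergence, and let $d_p(\alpha_n,\alpha)\to0$. Fix a bounded continuous $f$ and $\varepsilon>0$. Let $C$ be the closure in $H_k$ of
\[
\{\mu_P:\ P\text{ a probability measure with }P(f)\ge\alpha(f)+\varepsilon\}.
\]
By assumption $\mu_\alpha\notin C$. The set $C$ is bounded, closed and convex, hence weakly compact. The map $H_k\to L^p(\Gamma)$ is linear, bounded and injective. So the image of $C$ is weakly compact, hence closed, and it does not contain $\mu_\alpha$. It follows that $\alpha_n(f)<\alpha(f)+\varepsilon$ for large $n$. Applying this to $\pm f$ gives weak convergence. The remaining assertions of \eqref{M} follow as in \ref{app:suff}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:scf}}
\label{app:scf}

\begin{proof}
Weak convergence gives $\Phi_{\alpha_n}\to\Phi_\alpha$ pointwise and boundedly, hence in $L^p(\Gamma)$. Conversely, assume convergence in $L^p(\Gamma)$, and let $\nu$ be the vague limit of a subsequence. As $f$ vanishes at infinity, $\Phi_{\alpha_n}\to\Phi_\nu$ pointwise and boundedly along it. So $\Phi_\nu=\Phi_\alpha$ $\Gamma$-almost everywhere. The equality extends to all of $\R^d$: by continuity if $\Gamma$ has full support, and by \cite{Mit} if $f$ is Gaussian, since both functions are then entire. Uniqueness of Fourier transforms gives $f\cdot(\alpha-\nu)=0$, so $\nu=\alpha$ because $f>0$. We conclude as in \ref{app:suff}.
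\end{proof}

\end{document}
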